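# Tight Competitive Bounds for Online Coflow Scheduling with Immediate Dispatch in Multi-Core OCS Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-core optical circuit switching (OCS) network must choose a core for every flow. Existing guarantees assume that all coflows are known before these choices are made. We study the online problem in which coflows arrive over time, reveal their demands on arrival, and must have each flow assigned to one core immediately. Circuits are non-preemptive and follow the not-all-stop reconfiguration model. The objective is total weighted coflow completion time, measured from time zero, and the benchmark is the offline optimum without flow splitting.

For $N$ ports and $K\le N$ cores, we prove that the best randomized competitive ratio against an oblivious adversary, in the worst case over core rates, is

$$\Theta\Big(\min\{K,\log\log N\}+\sqrt{\min\{K,\log N\}}\Big).$$

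When $N$ is unrestricted, the ratio lies between $K/16$ and $45K$, even for equal rates, so using only the fastest core is optimal up to a constant factor. In terms of $N$, equal rates admit a ratio of $O(\log\log N)$, whereas unequal rates can force $\Omega(\sqrt{\log N})$. If the choice of core may be postponed, a constant ratio is achievable.

## I. Introduction

A communication stage of a data-parallel job ends when its last transfer ends. The coflow abstraction [4] treats these transfers as one object, whose coflow completion time (CCT) is the finishing time of its last flow.

Data center fabrics can add capacity by operating several switching cores in parallel, often at different rates [5]. With optical cores, each port supports one circuit per core, and every circuit incurs a reconfiguration delay. Wang, Shen, Tian, and Wang [1] formulated total weighted CCT minimization in this setting. Their algorithm sorts the coflows, assigns their flows to cores in that order, and then schedules each core. Later work obtained an $O(K)$ approximation [2] and, without flow splitting, a constant approximation [3].

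These algorithms see the whole workload before choosing any core, and both [1] and [2] leave online scheduling open. We consider *immediate dispatch*: a flow joins the queue of one core when it arrives, and its circuit is scheduled later. The difficulty is that priorities are unknown at dispatch time. An assignment can balance the total workload and still overload a core with exactly those coflows that should finish first.

We determine the cost of this uncertainty up to a constant factor. Table I gives the optimal randomized competitive ratio for non-splitting schedules, in the worst case over core rates.

**Table I. Optimal competitive ratio of immediate dispatch, for $K\le N$**

| Number of cores | Ratio | Matching assignment rule |
|---|---|---|
| $K\le\log\log N$ | $\Theta(K)$ | FASTEST (deterministic) |
| $\log\log N\le K\le\log N$ | $\Theta(\sqrt K+\log\log N)$ | SAMPLE (randomized) |
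| $\log N\le K\le N$ | $\Theta(\sqrt{\log N})$ | PRICE (deterministic) |

The upper bounds do not depend on the number of coflows, their weights, the flow sizes, or the reconfiguration delay. The lower bounds hold for unit weights and equal flow sizes, and they use no complexity assumption. The results are asymptotic: the lower-bound instances have very many ports, and we do not optimize constants or report experiments.

Section II reviews earlier work, and Section III defines the problem. Section IV proves the lower bounds and then presents and analyzes the algorithm. Section V concludes.

## II. Related Work

### A. Single-Core Networks

For electrical packet switching (EPS) with zero release times, Shafiee and Ghaderi [7] give a 4-approximation, and Rohwedder and Schnaars [8] improve the factor to 3.415. Khuller *et al.* [9] give constant-competitive online algorithms. Lindermayr *et al.* [10] handle unknown flow sizes, with a ratio logarithmic in the number of flows per coflow. For not-all-stop OCS, Sunflow [6] gives a constant approximation for one coflow. None of these coflow models involves a choice of core.

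### B. Multi-Core EPS Networks

Weaver [5] assigns the flows of one coflow to heterogeneous cores, with a guarantee linear in their number. Ferreira *et al.* [11] study unsplittable routing in Clos networks, including online lower bounds. Their objective is maximum congestion, which involves no priorities.

### C. Multi-Core OCS Networks

The closest works are [1]–[3]. The guarantee in [1] grows with $K$, the number of coflows, and the weight ratio. Wang *et al.* [2] obtain $32K+2$ with release times. Chen [3] obtains a constant factor for non-splitting schedules by iterative relaxation. Our lower bounds show that no constant factor is possible under immediate dispatch.

### D. Online Scheduling and Load Balancing

For individual jobs, immediate dispatch is constant-competitive for total weighted completion time, even on unrelated machines [12]. Our results show that this fails for coflows, already on identical cores.

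Our algorithm builds on several established ideas:

- geometric batching [13], [9];
- local-ratio charging [14], in the form used for concurrent open shops [15];
- grouping related machines by capacity [16];
- exponential admission prices [17].

The first lower bound is related in spirit to load balancing with unknown task durations [18], where an adversary decides after placement which tasks continue to matter.

## III. System Model and Problem Formulation

### A. Network Architecture

There are $K$ non-blocking OCS cores with rates $r_1\ge\dots\ge r_K>0$. Each connects the same $N$ ingress ports to the same $N$ egress ports. We assume $K\ge2$ and $N\ge4$. Logarithms are binary unless another base is shown.

### B. Traffic Abstraction

Coflow $C_m$ has release time $a_m\ge0$, weight $w_m>0$, and a nonzero $N\times N$ demand matrix. Each positive entry is a flow. We identify coflows with their indices when writing sets.

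### C. Reconfiguration Mechanism

We use the not-all-stop model of [1]. Every flow incurs its own reconfiguration delay $\delta>0$ and then runs without preemption. We choose the time unit so that $\delta=1$. On core $k$, a flow $f$ of size $d$ occupies both of its ports exclusively for

$$\ell_k(f)=\ell_k(d)=1+d/r_k .$$

Consequently,

$$\frac{d}{\min\{r_k,d\}}\le \ell_k(d)\le\frac{2d}{\min\{r_k,d\}}. \tag{1}$$

Given an assignment, the *workload* at port $p$ of core $k$ is the sum of these times over the flows using that port and core. For a set $S$ of coflows, $\Phi(S)$ is its maximum workload over all ports and cores.

### D. Problem Definition

An online algorithm knows the network and learns each coflow at its release time. It must assign every flow of that coflow irrevocably to one core before the next coflow is revealed. It may choose circuit start times later.

The cost is $\sum_m w_mT_m$, where $T_m$ is the completion time of $C_m$. Let $T_m^*$ denote completion times in an optimal offline schedule that also assigns each flow to one core, and let $\mathrm{OPT}=\sum_m w_mT_m^*$. An algorithm is *$\gamma$-competitive* if its expected cost is at most $\gamma\,\mathrm{OPT}$ on every fixed input.

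Let $\mathcal R(K,N)$ be the supremum, over all rate vectors, of the best competitive ratio of a randomized algorithm.

## IV. Online Multi-Core Coflow Scheduling

### A. Derivation of the Lower Bounds

Both lower bounds use a random input and compare the expected cost of an arbitrary deterministic algorithm with $\mathbb E[\mathrm{OPT}]$. Averaging over an algorithm's random choices extends them to randomized algorithms.

All weights are one, and the release times are distinct numbers below one. Every flow joins an ingress port to the egress port with the same index. We call such a pair a *link*. Different links do not interfere.

#### 1) Equal Rates

Each coflow will have a hidden type that determines when it should finish. On some links, the types will coincide with the algorithm's choices, so that one type is concentrated on few cores. We must show that the algorithm cannot repair this by delaying only a few coflows, even if it selects them in hindsight.

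**Theorem 1.** *Suppose that all rates are equal, $\kappa\in\{1,\dots,K\}$, and $\log N\ge K^2\,2^{50\kappa}$. Every randomized immediate-dispatch algorithm has competitive ratio at least $\kappa/16$, even if it may split flows at dispatch.*

*Proof.* Put $L=8\kappa$, $M=K^2\,64^L$, and $B=(3\kappa)^M$. The assumption gives $N\ge M+B^2$.

*The input.* There are $M$ coflows, and every flow has $\ell_k=2$. Each coflow has one flow on a private link. There are also $B^2$ shared links.

Coflow $C_m$ has an independent hidden type $i_m\in\{1,\dots,L\}$, with

$$\Pr[i_m=i]=2^{-i}/z,\qquad z=\sum_{i=1}^L2^{-i}<1 .$$

A shared link is *open* while, for every $i$, it has fewer than $K2^i$ members of type $i$. On arrival, $C_m$ joins each open link independently with probability $1/2$, and has one flow on each link that it joins. Thus $i_m$ is independent of everything that the algorithm has seen when it dispatches $C_m$.

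*The optimum.* A link has at most $K2^i$ members of type $i$. Starting at time one, serve its types in increasing order on all cores. Type $i$ takes at most $2^i$ rounds of length two, so it finishes by time $4\cdot2^i$. Hence

$$\mathbb E[\mathrm{OPT}]\le4ML/z. \tag{2}$$

*Histories and safe types.* Partition the cores into $\kappa$ bundles of at most $2K/\kappa$ cores each. If a flow is split, attribute it to any one core that carries a piece of it. That piece occupies the core for at least one time unit.

The *history* of a link lists its members and the bundles chosen for their flows on that link. For a history $\eta$, consider the shared links that have history $\eta$ just before $C_m$ arrives and that $C_m$ joins. Let $c(\eta,m)$ be the bundle chosen most often on these links. Ties, and the case of no such link, are resolved by a fixed rule.

Let $\varphi$ range over the increasing maps from bundles $\{1,\dots,\kappa\}$ to types $\{1,\dots,L\}$. There are at most $2^L$ such maps. Given one history $\eta_\varphi$ for each map, call type $i$ *safe at $m$* if

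$$i\ne\varphi\big(c(\eta_\varphi,m)\big)\quad\text{for every }\varphi .$$

Fewer than $\kappa$ types are safe. Otherwise some $\varphi$ would take only safe values, contradicting the definition.

*Two likely events.* Let $E_1$ be the following event: whenever at least $B$ open links have the same history, the next coflow joins between one third and two thirds of the links with that history. Hoeffding's inequality gives

$$\Pr[\overline{E_1}]\le2MB^2e^{-B/18}\le2^{-L-1}.$$

Put $J=2K4^L$. A *script* is a list of at most $J$ records $(m,\varphi,c)$ with increasing $m$. Starting from empty histories, each record appends $(m,c)$ to $\eta_\varphi$ after arrival $m$. There are at most

$$(M2^L\kappa+1)^J\le M^{2J}\le\exp(4K^28^L)$$

scripts, where we used $\ln M\le K2^L$.

Fix a script. Let $X_m=2^{i_m}$ if $i_m$ is safe at $m$ under this script, and let $X_m=0$ otherwise. The safe types are determined before $i_m$ is drawn. Thus $X_m\in[0,2^L]$ has conditional mean at most $\kappa/z$. By the Azuma–Hoeffding inequality,

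$$\sum_mX_m\le M\kappa/z+M \tag{3}$$

fails with probability at most $\exp(-2M/4^L)=\exp(-2K^216^L)$. Let $E_2$ be the event that (3) holds for all scripts. A union bound gives $\Pr[\overline{E_2}]\le2^{-L-1}$.

*Early coflows.* Call $C_m$ *early* if $T_m<\kappa2^{i_m}/2$ in the algorithm's final schedule. Assume $E_1\cap E_2$, and construct a script by scanning $m=1,\dots,M$. If $C_m$ is early and $i_m$ is not safe, choose a map $\varphi$ with $i_m=\varphi(c(\eta_\varphi,m))$, and append $(m,c(\eta_\varphi,m))$ to $\eta_\varphi$.

We claim that after $m$ arrivals, each $\eta_\varphi$ is the history of at least $B^2(3\kappa)^{-m}\ge B$ links, all open. We argue by induction. If a history is not extended, at least one third of its links are not joined and keep that history. If it is extended, at least a $1/(3\kappa)$ fraction of its links acquire the extended history.

It remains to check that these links are open. All members of $\eta_\varphi$ are early, and those of type $i$ use the single bundle $\varphi^{-1}(i)$. If there were $K2^i$ of them, one core would carry at least $\kappa2^i/2$ of their flows on one link. The last of these could not be early. This proves the claim.

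Each history therefore has fewer than $K2^{L+1}$ members, so the script has at most $J$ records. Every early coflow either creates a record or has a safe type. By (3) and $J2^L\le M$,

$$\sum_{m\text{ early}}2^{i_m}\le M\kappa/z+2M .$$

Failure of $E_1\cap E_2$ adds at most $2^{-L}\cdot M2^L=M$ to the expectation of this sum. The expectation is therefore at most $M(\kappa+3)/z\le ML/(2z)$.

Since $\mathbb E\sum_m2^{i_m}=ML/z$, the coflows that are not early have expected cost at least $\kappa ML/(4z)$. Comparing with (2) gives the theorem. ∎

#### 2) Unequal Rates

Unequal rates add a second difficulty. A coflow that will finish early needs a fast core, while coflows that will finish late should be spread over slow cores. The next construction hides this distinction using only a constant number of port-address bits per late coflow.

**Theorem 2.** *Let $s=4^h$ for an integer $h\ge1$. If $K\ge s^2+1$ and $\log N\ge16s^2$, then $\mathcal R(K,N)\ge s/160$. Consequently, $\mathcal R(K,N)=\Omega\big(\sqrt{\min\{K,\log N\}}\big)$.*

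*Proof.* Put $n=s^2$. Core 1 has rate one, all other cores have rate $1/s$, and every flow has size one. Name $2^{16n}$ links by the binary strings of length $16n$.

*The input.* The procedure $\mathrm{Build}(j,\sigma)$ returns a string extending $\sigma$ and a *block* of $2^j$ coflows.

- $\mathrm{Build}(0,\sigma)$ creates one coflow, with a flow on every link whose name starts with $\sigma$. The coflow is released unless $|\sigma|>16n$. The procedure returns $\sigma$ and this coflow.
- For $j\ge1$, $\mathrm{Build}(j,\sigma)$ runs the following loop twice. For $a=0,1,2,\dots$, call $\mathrm{Build}(j-1,\sigma0^a1)$, and afterwards declare that call *successful* with independent probability $1/4$. At the first success, replace $\sigma$ by the returned string and leave the loop. The procedure returns the final $\sigma$ and the union of the two successful blocks.

Starting with the empty string, call $\mathrm{Build}(h,\cdot)$ exactly $n/2^h$ times, passing each returned string to the next call. The $n$ coflows in the returned blocks are the *survivors*. Any other coflow has *rank $j$* if its innermost unsuccessful enclosing call is a call of $\mathrm{Build}(j,\cdot)$.

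A coflow's status depends on $h$ coins tossed after its dispatch. Conditional on the past, it survives with probability $1/s$ and has rank $j$ with probability at most $4^{-j}$. In particular, the expected number of created coflows is $ns$.

*The optimum.* Suppose that a call with input $\sigma0^a1$ fails, and that this input is a prefix of a link's name. Every later input extends $\sigma0^{a+1}$, or the corresponding string of an enclosing failed call. No such input is a prefix of that name. Hence, for each $j$, at most one failed call of $\mathrm{Build}(j,\cdot)$ touches the link, and the link has at most $2^j$ coflows of rank $j$.

Starting at time one, serve the non-survivors on core 1 in increasing rank. Rank $j$ finishes by time $4\cdot2^j$. Give every survivor its own slow core, where it finishes by time $s+2\le2s$. Then

$$\mathbb E[\mathrm{OPT}]\le ns\sum_{j\ge0}4^{-j}\cdot4\cdot2^j+2ns=10ns .$$

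*The algorithm.* The expected growth $g_j$ of the string in $\mathrm{Build}(j,\cdot)$ satisfies $g_0=0$ and $g_j=2(4+g_{j-1})$. Thus $g_j=8(2^j-1)$, and the final string has expected length below $8n$. With probability at least $1/2$, its length is at most $16n$. Every survivor's string is a prefix of the final string, so in this case all survivors are released and share a link.

Let $Y$ count the released survivors that have some flow on a slow core. In expectation, $s\,\mathbb E[Y]$ coflows use a slow core, and each costs at least $s$. If $\Pr[Y\ge n/2]\ge1/4$, the expected cost is therefore at least $n^2/8$.

Otherwise, with probability at least $1/4$, more than $n/2$ survivors share one link on core 1. Their completion times sum to at least $n^2/4$.

In both cases the expected cost is at least $n^2/16$. Dividing by $10ns$ gives $s/160$. For the last assertion, take the largest admissible $s$, or use $\mathcal R\ge1$ if there is none. ∎

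### B. Online Algorithm

#### 1) Algorithm Framework

The algorithm has three components: priority filters, core groups, and per-core circuit scheduling. A *level* is a number $t\in\{1,2,4,\dots\}$.

**Priority Filters.** Put

$$e_m=\max\Big\{a_m,\ \max_{f\in C_m}\ell_1(f)\Big\}>1 .$$

A filter at level $t$ is specified by finitely many nonnegative functions $b_q(m)$, whose values are known when $C_m$ is processed. It maintains a set $S$, initially empty, as follows.

1. When $C_m$ arrives, insert it with credit $w_m$ if $e_m\le t$.
2. While some $q$ has $\sum_{m\in S}b_q(m)>2t$, decrease the credit of every member $m$ at rate $b_q(m)$ until a credit reaches zero, and delete that member.

Deleted coflows never return, and the set does not change after time $t$. We write $\bar w(S)$ for the total weight of released coflows outside $S$.

**Core Groups.** Fix a *cutoff* $\theta>1$. We form the following ordered lists of cores, and give each core a mass $\nu$ in each list containing it.

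- One list contains all cores, fastest first, with $\nu(k)=1$.
- For each integer power $g$ of $\theta$, one list contains the cores with $g\le r_k<\theta g$, slowest first, with $\nu(k)=r_k$.
- For each such $g$, one list contains the cores with $g/\theta<r_k<g$, fastest first, with $\nu(k)=r_k$.

Suppose that a list has an initial segment with mass in $[2^j,2^{j+1})$, where $j$ is an integer. Its *group of index $j$* is the shortest initial segment of mass at least $2^j$, minus the longest initial segment of mass at most $2^{j-1}$. This group $G$ has $\nu(G)\ge2^{j-1}$. Let $\mu_G(k)=\nu(k)/\nu(G)$ for $k\in G$.

For a size $d\le\theta r_1$, let $g$ be the power of $\theta$ in $[d/\theta,d)$. The three sets

$$P(d)=\{k:r_k\ge d\},\quad V^+(d)=\{k:g\le r_k<d\},\quad V^-(d)=\{k:d/\theta\le r_k<g\}$$

are initial segments of lists of the three respective kinds. Define

$$\mathrm{cap}_d(X)=\sum_{k\in X}\min\{r_k,d\},$$

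and let $X(d)$ be one of the three sets with the largest value. A flow $f$ of size $d$ belongs to the group $G$ of index $\lfloor\log\nu(X(d))\rfloor$ in the corresponding list. Note that $G\subseteq X(d)$. The flow's *normalized size* is

$$u(f)=\begin{cases}2/\nu(G)&\text{if }X(d)=P(d),\\ 2d/\nu(G)&\text{otherwise.}\end{cases}$$

For a port $p$ and a group $G$, define

$$b_{p,G}(m)=\frac1{48}\sum_{f\in C_m:\ f\text{ uses }p\text{ and belongs to }G}u(f). \tag{4}$$

**Per-Core Circuit Scheduling.** The scheduler runs its own filter at every level. Its functions are the actual workloads of each dispatched coflow, one for every port and core.

At time $t$, the members of the level-$t$ filter that have not yet been batched form a batch. Batches run one after another. Within a batch, each core starts a waiting flow whenever both of its ports are free.

#### 2) Algorithm Design

We combine this scheduler with one of three assignment rules. Each rule updates its filters before dispatching an arriving coflow.

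**Rule FASTEST.** Assign every flow to core 1.

**Rule SAMPLE.** Put $\theta=\lceil\sqrt K\rceil$ and $\xi=2\theta$. Call a flow of size $d$ *narrow* if

$$H(d):=\sum_k\frac{\min\{r_k,d\}}{\min\{r_1,d\}}\le2\theta .$$

Narrow flows go to core 1. Any other flow with $d\le r_1$ uses its group for cutoff $\theta$. The remaining flows use one extra group $G_0=\{k:r_k\ge r_1/\theta\}$, with $\nu(k)=r_k$ and $u(f)=2d/\nu(G_0)$.

If all rates are equal, use a simpler setting instead. No flow is narrow, there is a single group of all cores, $\mu_G$ is uniform, $u(f)=\ell_1(f)/K$, and $\xi=1$.

At every level $t$, run a filter $S_t$ with the functions (4) and one more function per port. The latter is the sum of $\ell_1(f)/(4\theta)$ over the coflow's narrow flows at that port.

Put $Q=14NK$ and $\Lambda=\lceil\log(\xi\ln Q)\rceil$. A flow is *large at level $t$* if $\ell_1(f)\le t<2^\Lambda\ell_1(f)$, which holds for exactly $\Lambda$ levels. Dispatch a flow $f$ of group $G$ as follows.

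1. For each port $p$ of $f$ and each level $t$ at which $f$ is large, consider the dispatched group-$G$ flows of the current $S_t$. Block every core on which their workload at $p$ exceeds $384\Lambda t$.
2. Sample a core from $\mu_G$, conditioned on not being blocked.

**Rule PRICE.** Put $Q=14NK$ and $\Gamma=\log_{3/2}(4Q)$. Let $s$ be the smallest power of two that is at least $\sqrt{\log Q}$, so that $\Gamma=O(s^2)$.

Each level $t$ uses cutoff $\theta=st$ and runs two filters with the corresponding functions (4). Filter $A_t$ runs at level $t$, and filter $B_t$ runs at level $\theta$. The quantity

$$Z_t=t\,\bar w(A_t)+\theta\,\bar w(B_t)$$

never decreases. After updating both filters, round $Z_t$ up to an integer power of two, leaving zero unchanged, and call the result $Z$. A *phase* of level $t$ is a maximal run of arrivals with the same $Z$.

Each level admits or refuses every coflow. For $q=(p,G)$, let $y_q$ be the sum of $b_q(m)/(2t)$ over the coflows admitted in the current phase, and put

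$$\Psi=\frac ZQ\sum_q(3/2)^{y_q}.$$

Level $t$ admits $C_m$ if $m\in A_t$ and admitting it would increase $\Psi$ by at most $tw_m$.

Let $\alpha_m$ be the lowest level that admits $C_m$, and use the groups of level $t=\alpha_m$. To dispatch a flow of group $G$, consider the previously dispatched group-$G$ flows of coflows with $\alpha=t$. Choose a core of $G$ that satisfies both of the following conditions at both ports of the flow.

1. Those flows whose coflows are currently in $B_t$ have workload at most $480\theta$.
2. Those flows whose coflows arrived in the current phase have workload at most $480t\Gamma$.

Only finitely many levels need to be stored. Above the latest release time plus $\sum_f\ell_K(f)$, summed over released flows, every filter contains all released coflows. Such levels have $Z=0$ and admit everything, so $\alpha_m$ is finite.

### C. Analysis of Performance Guarantees

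#### 1) Filter Bound

**Lemma 1 (Filter Bound).** *Consider a filter at level $t$. Let $S^*$ be a set of coflows with $e_m\le t$ and $\sum_{m\in S^*}b_q(m)\le t$ for all $q$. The final set $S$ satisfies $\bar w(S)\le2\bar w(S^*)$.*

*Proof.* While credits decrease, members of $S^*$ lose credit at total rate at most $t$. The other members lose it at total rate greater than $t$. The total credit lost by $S^*$ is therefore at most $\bar w(S^*)$. This bounds the weight of the deleted members of $S^*$. All other coflows outside $S$ also have total weight at most $\bar w(S^*)$. ∎

Suppose that numbers $x_m\ge e_m$ are such that $\{m:x_m\le t\}$ satisfies the hypothesis of Lemma 1 at every level $t$. Let $S_t$ be the final filter sets, and put $\lambda_m=\min\{t:m\in S_t\}$. The levels below $x_m$ sum to less than $2x_m$, and $\lambda_m=1+\sum_{t<\lambda_m}t$. Hence

$$\sum_t t\,\bar w(S_t)\le4\sum_mw_mx_m,\qquad \sum_mw_m\lambda_m\le5\sum_mw_mx_m. \tag{5}$$

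We call filters *valid* if this hypothesis holds for $x_m=T_m^*$.

#### 2) Scheduling-Phase Bound

A *certificate* for an assignment is a family of numbers $x_m\ge a_m$ such that

$$\Phi(\{m:x_m\le\tau\})\le\tau\quad\text{for all }\tau\ge0 .$$

It may depend on the entire input, and the algorithm does not need to know it.

**Lemma 2 (Scheduling-Phase Bound).** *For every online assignment and every certificate for it, the circuit scheduler has cost at most $45\sum_mw_mx_m$.*

*Proof.* A certificate satisfies $x_m\ge\Phi(\{m\})$, and hence $x_m\ge e_m$. Thus (5) applies to the scheduler's filters.

The batch of level $t$ has maximum workload at most $2t$. While a flow of the running batch waits, one of its two ports is busy. As in the makespan bound of [1], the batch therefore lasts at most $4t$. It ends by time $t+\sum_{t'\le t}4t'\le9t$. Thus $T_m\le9\lambda_m$, and (5) gives the claim. ∎

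#### 3) Assignment-Phase Bounds

Call a size $d$ *wide* for cutoff $\theta$ if the cores with $r_k<d/\theta$ contribute at most half of $\mathrm{cap}_d(\{1,\dots,K\})$.

**Lemma 3 (Group Bounds).** *The groups of any cutoff $\theta>1$ have the following properties.*

*(a) Each core belongs to at most six groups.*

*(b) If $f$ belongs to $G$ and $k\in G$, then $\ell_k(f)\le2\theta$ and $\mu_G(k)\ell_k(f)\le u(f)$.*

*(c) Suppose that some flows of one group share a port and can all be served within time $t$. If $t\le\theta$, or if their smallest size is wide, then $\sum_fu(f)\le48t$.*

*Proof.* (a) A core occurs in at most three lists. Within one list, a group of index at most $j-2$ lies in an initial segment of mass below $2^{j-1}$. It is therefore disjoint from the group of index $j$. So a core belongs to at most two groups per list.

(b) On $P(d)$ we have $\ell_k(d)\le2$. On $V^\pm(d)$ we have $\ell_k(d)\le2d/r_k\le2\theta$. Multiplying by $\mu_G(k)$ gives the second assertion.

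(c) Let $j$ be the group's index, and let $d_0$ and $d_1$ be the smallest and largest sizes. Put $W=\{k:r_k<d_0/\theta\}$. If $t\le\theta$, the cores in $W$ serve none of the flows. If $d_0$ is wide, then $\mathrm{cap}_{d_0}(W)\le3\,\mathrm{cap}_{d_0}(X(d_0))$.

First suppose that the group comes from the list of all cores. By (1), core $k$ serves at most $t\min\{r_k,d_0\}/d_0$ of the flows. Their number is thus at most

$$6t\,\mathrm{cap}_{d_0}(X(d_0))/d_0=6t\,\nu(X(d_0))<12\cdot2^jt .$$

Otherwise, all the flows have the same value of $g$. By (1), core $k$ carries volume at most $t\min\{r_k,d_1\}$. The cores with $r_k\ge g$ form $P(d_1)\cup V^+(d_1)$ and carry at most $2t\,\nu(X(d_1))$. The cores in $V^-(d_0)$ carry at most $t\,\nu(X(d_0))$, and those in $W$ carry at most $3t\,\nu(X(d_0))$. The total volume is below $12\cdot2^jt$.

In both cases, multiplying by $2/\nu(G)\le4/2^j$ gives the claim. ∎

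We will repeatedly use a consequence of (b). Suppose that flows of group $G$ at one port have $\sum_fu(f)\le U$. However they are assigned within $G$, the $\mu_G$-average of their workloads is at most $U$. Therefore

$$\mu_G\{k:\text{their workload on core }k\text{ exceeds }y\}\le U/y. \tag{6}$$

#### 4) Competitive Ratios

**Theorem 3.** *Rule FASTEST is $45K$-competitive, even against an optimum that may split flows.*

*Proof.* In any schedule, a flow uses at least $\ell_1(f)$ time at each of its ports, summed over all cores. A port has $K\tau$ such time available by time $\tau$. Thus $x_m=KT_m^*$ is a certificate, and Lemma 2 applies. ∎

**Theorem 4.** *Rule SAMPLE is $O(\sqrt K+\log\log(NK))$-competitive. For equal rates, it is $O(\log\log(NK))$-competitive.*

*Proof. Validity of the filters.* Consider flows at one port that can be served within time $t$.

Each summand $h_k(d)$ of $H(d)$ is nonincreasing in $d$, and (1) gives $\ell_1(d)\le2h_k(d)\ell_k(d)$. If $d_0$ is the smallest narrow size, the narrow flows therefore satisfy $\sum_f\ell_1(f)\le2tH(d_0)\le4\theta t$.

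For a non-narrow size $d\le r_1$, the total capacity exceeds $2\theta d$. The cores slower than $d/\theta$ contribute at most $Kd/\theta\le\theta d$. Hence $d$ is wide, and Lemma 3(c) applies.

If some non-narrow flow has $d>r_1$, the total rate exceeds $2\theta r_1$, and $G_0$ holds at least half of it. The flows of $G_0$ then satisfy $\sum_fu(f)\le4t$. For equal rates, $\sum_fu(f)\le t$ directly. The filters are therefore valid.

For every group in use, including $G_0$ and the equal-rate group, we have $\mu_G(k)\ell_k(f)\le u(f)$ and $\ell_k(f)\le\xi\ell_1(f)$. In particular, (6) applies. Each core belongs to at most seven groups, so there are at most $Q$ triples $(p,k,G)$ with $k\in G$.

*Blocked cores.* The flows of $S_t$ have $\sum_fu(f)\le96t$ at each port and group. By (6), each of the $2\Lambda$ tests blocks measure at most $1/(4\Lambda)$. So the sampling is well defined, and core $k$ is selected with conditional probability at most $2\mu_G(k)$.

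*Workloads.* Fix the final set $S_t$, which does not depend on the random choices. Its narrow flows contribute at most $8\theta t$ to any workload.

Fix a triple $(p,k,G)$, and consider the last flow of $S_t$ placed there that is large at level $t$. All earlier flows of the final $S_t$ belonged to the current $S_t$ at that moment. The large flows thus contribute at most $(384\Lambda+\xi)t$.

Every other flow of $S_t$ in $G$ has $\ell_k(f)\le\xi t/2^\Lambda\le t/\ln Q$. Its conditional expected contribution is at most $2u(f)$. Let $F_{p,k,G}$ be the total contribution of these flows, and put $\beta=(\ln Q)/t$. Applying $e^y\le1+2y$ for $y\in[0,1]$ to one flow at a time gives

$$\mathbb E\,e^{\beta F_{p,k,G}}\le e^{4\beta\cdot96t}=Q^{384}.$$

Summing over triples and applying Jensen's inequality yields $\mathbb E\max F_{p,k,G}\le385t$. Therefore $\mathbb E\,\Phi(S_t)=O((\xi+\Lambda)t)$.

*Certificate.* Put

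$$x_m=\lambda_m+\sum_{t\le\lambda_m}\Phi(S_t).$$

For any $\tau$, let $\lambda$ be the largest $\lambda_m$ with $x_m\le\tau$. Then $\{m:x_m\le\tau\}\subseteq\bigcup_{t\le\lambda}S_t$, whose workload is at most $\tau$. Also $x_m\ge\lambda_m\ge a_m$, so these numbers form a certificate.

We have $\mathbb E\,x_m=O((\xi+\Lambda)\lambda_m)$. By (5) and Lemma 2, the competitive ratio is $O(\xi+\Lambda)=O(\xi+\log\log Q)$, which gives both claims. ∎

**Theorem 5.** *Rule PRICE is deterministic and $O\big(\sqrt{\log(NK)}\big)$-competitive for arbitrary rates.*

*Proof.* Both families of filters are valid by Lemma 3(c), because their levels are at most their cutoffs. Let $\widehat Z_t$ be the final rounded value at level $t$. Applying the first bound in (5) to each family gives

$$\sum_t\widehat Z_t\le16\,\mathrm{OPT}. \tag{7}$$

*Admission.* Fix a phase of level $t$ with $Z>0$. Initially $\Psi\le Z$. Let $\Psi'$ and $A'$ be the values of $\Psi$ and $A_t$ at the end of the phase.

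Charge each admitted coflow its increase of $\Psi$, and charge each refused coflow $tw_m$. Every charge is at most $tw_m$, so the coflows outside $A'$ are charged at most $Z$ in total.

A coflow in $A'$ belonged to $A_t$ on arrival. Its charge is therefore at most the increase that its admission would have caused. We have $\sum_{m\in A'}b_q(m)/(2t)\le1$, and $(3/2)^y-1\le y/2$ for $y\in[0,1]$. These charges thus total at most $\Psi'/2$. It follows that

$$\Psi'-Z+t\,w(\text{refused in the phase})\le Z+\Psi'/2 .$$

Hence $\Psi'\le4Z$, which gives $y_q\le\Gamma$. Also, the refused weight is at most $2Z/t$. If $Z=0$, nothing is refused and $y_q\le1$.

The values of $Z$ at level $t$ sum to at most $2\widehat Z_t$. Every level below $\alpha_m$ refuses $C_m$, so (7) gives

$$\sum_mw_m\alpha_m\le\sum_mw_m+4\sum_t\widehat Z_t\le65\,\mathrm{OPT}. \tag{8}$$

*Dispatch.* At each port and group, the coflows in $B_t$ have $\sum_fu(f)\le96\theta$. Those admitted in one phase have $\sum_fu(f)\le96t\Gamma$. By (6), each of the four dispatch tests excludes measure at most $1/5$, so a suitable core exists.

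Each flow adds at most $2\theta$, and each core belongs to at most six groups. Among the coflows with $\alpha_m=t$, we conclude that:

- those in $B_t$ at any one moment have maximum workload $O(\theta)$;
- those arriving in any one phase have maximum workload $O(t\Gamma+\theta)=O(s\theta)$.

*Certificate.* Call a coflow with $\alpha_m=t$ *kept* if it belongs to the final $B_t$. Otherwise, place it in class $(t,j)$ if it first leaves, or fails to enter, $B_t$ during the phase with $Z=2^{-j}\widehat Z_t$. This class has weight at most $2^{-j}\widehat Z_t/\theta$.

A member of the class either arrived in that phase or belonged to $B_t$ just before it. So, for an absolute constant $c\ge1$, the kept coflows of level $t$ have workload at most $c\theta$, and each class has workload at most $cs\theta$. With $\theta=s\alpha_m$, set

$$x_m=\begin{cases}6c\,\theta&\text{if }C_m\text{ is kept},\\ 6c\,s\theta(j+1)^2&\text{if }C_m\text{ is in class }(\alpha_m,j).\end{cases}$$

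Then $x_m\ge\alpha_m\ge a_m$. Fix $\tau$ and put $v=\tau/(6c)$. The kept coflows with $x_m\le\tau$ have cutoffs $\theta\le v$, and they contribute at most $2cv$.

At cutoff $\theta$, at most $\sqrt{v/(s\theta)}$ classes have $x_m\le\tau$, and none does unless $s\theta\le v$. Since the cutoffs are powers of two, these classes contribute at most

$$\sum_{\theta:\ s\theta\le v}c\sqrt{vs\theta}\le4cv .$$

The total workload is at most $6cv=\tau$, so we have a certificate. By (7) and (8), its cost satisfies

$$\sum_mw_mx_m\le6cs\Big(\sum_mw_m\alpha_m+\sum_t\widehat Z_t\sum_{j\ge0}(j+1)^22^{-j}\Big)=O(s)\,\mathrm{OPT}.$$

Lemma 2 now gives the theorem. ∎

#### 5) Optimal Competitive Ratio

**Theorem 6.** *For $2\le K\le N$ and $N\ge4$,*

$$\mathcal R(K,N)=\Theta\Big(\min\{K,\log\log N\}+\sqrt{\min\{K,\log N\}}\Big),$$

*with absolute implied constants.*

*Proof.* Theorems 3, 4, and 5 give the upper bound in the three ranges of Table I. Theorem 2 gives the second term of the lower bound.

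If $K>(\log N)^{1/3}$, that term is at least $(\log N)^{1/6}$ and dominates the first term up to a constant. Otherwise, apply Theorem 1 with

$$\kappa=\min\{K,\lfloor(\log\log N)/150\rfloor\}.$$

If this value is zero, the first term is bounded by a constant, and $\mathcal R\ge1$ suffices. ∎

**Corollary 1.** *When $N$ is unrestricted, the optimal ratio of immediate dispatch on $K$ equal-rate cores lies between $K/16$ and $45K$. This holds for deterministic and randomized algorithms, with or without flow splitting.*

*Proof.* Apply Theorem 1 with $\kappa=K$, and Theorem 3. ∎

**Corollary 2.** *For equal rates and $K\le N$, the optimal randomized ratio without flow splitting is $O(\min\{K,\log\log N\})$. This is tight for $K\le(\log N)^{1/3}$.*

*Proof.* Apply Theorems 3 and 4, and Theorem 1 with $\kappa$ as in the proof of Theorem 6. ∎

The last corollary confirms that the loss comes from choosing cores on arrival. It is an online counterpart of the constant offline guarantee in [3].

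**Corollary 3.** *If the choice of core may be postponed, a deterministic online algorithm is $O(1)$-competitive against the non-splitting optimum, for all $K$, $N$, and rates.*

*Proof.* At each level $t\ge2$, run a filter with the functions (4) for cutoff $t$. It is valid by Lemma 3(c).

At time $t$, batch its unbatched members and assign their flows one at a time. By (6), each flow has a core in its group where both ports carry at most $288t$ workload from that group and batch. By Lemma 3(a) and (b), the batch has maximum workload $O(t)$. As in Lemma 2, $T_m=O(\lambda_m)$, and (5) gives the claim. ∎

## V. Conclusions

For $K\le N$, we determined the optimal randomized competitive ratio of non-splitting immediate dispatch in multi-core OCS networks, up to a constant factor and in the worst case over core rates. The factor $K$ in the guarantees of [1] and [2] can be removed offline against the non-splitting optimum. Under immediate dispatch it is unavoidable once the number of ports is large enough, even on identical cores. In terms of the number of ports, unequal rates make the worst-case ratio exponentially larger than equal rates do.

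Two questions remain open: the deterministic ratio in the middle range of Table I, and the exact order for equal rates when $K>(\log N)^{1/3}$.
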